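# A Short Convergence Proof for a Nonmonotone Trust Region Algorithm with General Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short proof of the global convergence theorem for Zhang's nonmonotone trust region algorithm. Suppose that the functions are continuously differentiable, the algorithm does not stop, the iterates are bounded, the penalty parameter is eventually constant, and the model Hessians grow at most linearly. Then the constraint violation and the gradient of the Lagrangian tend to zero along a subsequence. The iterates accumulate at a Kuhn-Tucker point if the multipliers are those of the subproblem, or are bounded Lagrange multipliers at the current point. An example shows that some such convention, implicit in the original paper, is needed. The proof adds a divergent series to the merit values and examines the steps at which the sum sets a record.

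*Key words:* Nonlinear optimization, Trust region, Nonmonotone algorithm, Exact penalty function, Global convergence

## 1. Introduction

This paper concerns the constrained optimization problem

$$\min_{x\in\Re^n}\quad f(x) \tag{1.1}$$
$$\text{s.t.}\quad c_i(x)=0,\qquad i=1,\ldots,m_e; \tag{1.2}$$
$$\phantom{\text{s.t.}}\quad c_i(x)\ge 0,\qquad i=m_e+1,\ldots,m. \tag{1.3}$$

A nonmonotone method compares a trial point with a reference value, usually the largest of the last few merit values. Grippo, Lampariello and Lucidi [1] introduced this rule for line searches, and trust region versions appear in [2] and [3]. Zhang [4] built it into the $L_\infty$ penalty method of Yuan [5]. His main result [4, Theorem 4.5] says that, for twice continuously differentiable functions and bounded iterates and model Hessians, the iterates accumulate at a Kuhn-Tucker (K-T) point if the penalty parameter is eventually constant.

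The analysis in [4] first proves that the inner loops are finite. Arguing by contradiction, it then bounds the radius from below, shows that the reference values are monotone, and chains $2M+1$ inequalities to make them fall over each block of iterations. A second pass, given in outline, treats linearly growing Hessians.

Other treatments of the reference value are known for unconstrained problems. Grapiglia and Sachs [6] have a short line search analysis for the case where the gap between the reference and current values tends to zero. For the maximum rule they take this limit from earlier work. The closest argument to ours that we know is that of Ding, Tran and Vicente [7, Lemma 3.4] for direct search. They correct each stored value according to its age and prove that the corrected maximum decreases at every successful step.

We also correct the merit values, but we do not need to show that any quantity decreases. After a small multiple of a divergent series is added, the merit values tend to infinity, so they set infinitely many records. At a record the new merit value can be only slightly below any recent one, and the acceptance test then forces the predicted reduction to be small. This replaces the monotonicity and block arguments by one inequality, and it treats bounded and growing Hessians together. Since we count every pass through the algorithm, no lemma on the inner loops is needed either.

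The other ingredients are classical. The division into two cases according to the infimum of the radii follows Fletcher [8]. The scaling of the radius and the growth condition on the Hessians come from Powell [9] and Yuan [10]; see [11] for a recent account. Examining only the times at which a quantity dominates its past is familiar from Razumikhin's method for delay equations [12, Chapter 5].

One point of interpretation arises. The paper [4] speaks of Lagrange multipliers at the current point in its Section 2, and of multipliers of the subproblem in its Section 5, without listing their properties. We prove its limit relation [4, (4.9)] for arbitrary vectors. We prove the K-T conclusion for both kinds of multipliers, as specified in Definition 3.5, and also for arbitrary vectors when the steps achieve a fixed fraction of the optimal model decrease. With no such condition on the multipliers or the steps, the K-T conclusion is false.

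Section 2 recalls the algorithm, and Section 3 contains the definitions and a limit lemma. The main result is Theorem 4.2 in Section 4. Section 5 gives the counterexample, and Section 6 closes with some comments.

## 2. The Algorithm

For $y\in\Re^m$ put $y_i^-=y_i$ if $i\le m_e$ and $y_i^-=\min[y_i,0]$ otherwise. The function

$$h(y)=\|y^-\|_\infty=\max\{-\mu^Ty:\ \|\mu\|_1\le1,\ \mu_i\ge0\ (i>m_e)\} \tag{2.1}$$

is convex and Lipschitz continuous. Write $g=\nabla f$ and $A=(\nabla c_1,\ldots,\nabla c_m)$, and let $g_k=g(x_k)$, $A_k=A(x_k)$, $v_k=h(c(x_k))$. The merit function is $P(x)=f(x)+\sigma h(c(x))$, and the subproblem at $x_k$ is

$$\min_{\|d\|_\infty\le\Delta}\ \phi(d)=g_k^Td+\tfrac12d^TB_kd+\sigma h(c(x_k)+A_k^Td). \tag{2.2}$$

A step $s$ with $\|s\|_\infty\le\Delta$ and a vector $\lambda\in\Re^m$ are required to satisfy

$$pred:=\phi(0)-\phi(s)\ \ge\ \tau\epsilon\min[\Delta,\epsilon/\|B_k\|_2],\qquad \epsilon:=\|g_k-A_k\lambda\|_\infty. \tag{2.3}$$

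Here $\tau>0$ is fixed, and the minimum means $\Delta$ when $B_k=0$. The stopping tolerances are zero, as in the analysis of [4].

**Algorithm 2.1** (Zhang [4])

**Step 0.** Choose $x_0$, a symmetric $B_0$, numbers $\Delta,\sigma,\delta>0$ and $0<\eta<1$, and an integer $M\ge0$. Set $k=0$.

**Step 1.** Compute $s$ and $\lambda$ satisfying (2.3).

**Step 2.** Stop if $v_k=0$ and either $\epsilon=0$ or $pred=0$. If

$$pred<\sigma\delta\min[\Delta,\theta_k,v_k], \tag{2.4}$$

set $\sigma:=2\sigma$, $\delta:=\delta/4$ and return to Step 1.

**Step 3.** Using the current $\sigma$, compute

$$R=\max_{0\le j\le m(k)}P(x_{k-j}),\qquad \rho=\frac{R-P(x_k+s)}{pred}.$$

If $\rho<\eta$, *reject* the step and set $\Delta:=\Delta/4$. Otherwise *accept* it: set $x_{k+1}=x_k+s$, multiply $\Delta$ by $2$, $1.5$ or $1$ according as $\rho\ge0.9$, $0.5\le\rho<0.9$ or $\rho<0.5$, choose a symmetric $B_{k+1}$, and set $k:=k+1$. In both cases return to Step 1.

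The basic version of [4] has $\theta_k=\infty$. The version for growing Hessians has $\theta_k=1/k$, with $\theta_0=\infty$. We allow $m(k)$ to be any integer between $0$ and $\min[k,2M]$, chosen anew at each visit to Step 3, which includes the rule of [4]. The ratio $\rho$ is well defined: if $pred=0$, then Step 2 either stops the algorithm or increases $\sigma$.

We call each pass starting at Step 1 a *trial*. The symbols $k,s,\lambda,\epsilon,pred,\Delta,\sigma,\delta$ denote the values during that trial. Limits and accumulation points are taken along subsequences of trials, so we need not assume that $k\to\infty$.

## 3. Some Preliminary Results

The following assumption is in force in this section and the next.

**Assumption 3.1.**

1. *$f$ and $c$ are continuously differentiable.*
2. *The algorithm does not stop, and its iterates are bounded.*
3. *There are numbers $1\le b_0\le b_1\le\cdots$ with $\sum_k1/b_k=\infty$ such that $\|B_k\|_2\le b_k$ and $\theta_k\ge1/b_k$.*

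Both settings of [4] satisfy the third condition. For bounded $B_k$ and $\theta_k=\infty$, take $b_k$ constant. For $\|B_k\|_2\le Tk$ $(k\ge1)$ and either choice of $\theta_k$, take $b_k=(k+1)\max[1,T,\|B_0\|_2]$.

We use the three kinds of limit point considered in [4] and [5].

**Definition 3.2.** *A feasible point $x^*$ is a K-T point if $g(x^*)=A(x^*)\lambda^*$ for some $\lambda^*$ with $\lambda_i^*\ge0$ and $\lambda_i^*c_i(x^*)=0$ for $i>m_e$.*

**Definition 3.3.** *An infeasible point $x^*$ is an infeasible stationary point if $d=0$ minimizes $h(c(x^*)+A(x^*)^Td)$ over $\Re^n$.*

**Definition 3.4.** *A feasible point $x^*$ is a singular stationary point if it is the limit of infeasible points $y_j$ such that*

$$\min_{\|d\|_\infty\le h(c(y_j))}\frac{h(c(y_j)+A(y_j)^Td)}{h(c(y_j))}\to1.$$

Next we make the two meanings of "multiplier" explicit.

**Definition 3.5.** *The vectors $\lambda$ are Lagrange multipliers if one of the following holds throughout the run.*

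(L1) *(Multipliers at the current point.) They are bounded, and for $i>m_e$ we have $\lambda_i\ge0$, with $\lambda_i=0$ when $c_i(x_k)>0$.*

(L2) *(Multipliers of the subproblem.) The pair $(s,\lambda)$ satisfies the first order conditions of (2.2). That is, $-\lambda\in\sigma\,\partial h(c(x_k)+A_k^Ts)$, and $A_k\lambda-g_k-B_ks$ lies in the normal cone of the trust region at $s$.*

The following lemma justifies the passage to a K-T point, which [4] makes without proof.

**Lemma 3.6.** *Let the $\lambda$ be Lagrange multipliers. Suppose that along a subsequence of trials $\sigma$ is constant, $s$ is bounded, $x_k\to x^*$, and $\epsilon,v_k,pred\to0$. Then $x^*$ is a K-T point.*

*Proof.* Under (L2), formula (2.1) gives $\|\lambda\|_1\le\sigma$ and $\lambda_i\ge0$ for $i>m_e$. So in both cases we may assume $\lambda\to\lambda^*$, with $\lambda_i^*\ge0$ for $i>m_e$. The point $x^*$ is feasible and $g(x^*)=A(x^*)\lambda^*$. Every product $\lambda_i^*c_i(x^*)$ is nonnegative, so it remains to show that their sum is at most zero.

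Under (L1) this follows from $\lambda^Tc(x_k)\le\|\lambda\|_1v_k$. Under (L2), put $r=g_k-A_k\lambda$. We have $\sigma h(c(x_k)+A_k^Ts)=-\lambda^T(c(x_k)+A_k^Ts)$ by (2.1), and $s^T(r+B_ks)\le0$ because the trust region contains $0$. Hence

$$pred=\sigma v_k+\lambda^Tc(x_k)-r^Ts-\tfrac12s^TB_ks\ \ge\ \lambda^Tc(x_k)-\tfrac12r^Ts,$$

and the claim follows from $pred\to0$ and $r^Ts\to0$. □

## 4. Global Convergence

For completeness we first treat an unbounded penalty parameter. The main theorem does not use this part.

The estimates [4, (3.3) and (4.7)] compare $s$ with another point of the trust region, as one may for an exact solution of (2.2). It is enough to have, for a fixed $0<\beta\le1$,

$$pred\ge\beta\,(\phi(0)-\phi(d))\qquad\text{whenever }\|d\|_\infty\le\Delta. \tag{4.1}$$

As in those estimates, we scale $d$ and use the convexity of $h$. For $0<\alpha\le1$ and $\alpha\|d\|_\infty\le\Delta$, condition (4.1) applied to $\alpha d$ gives

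$$\frac{pred}{\beta\alpha}\ \ge\ \sigma\big(v_k-h(c(x_k)+A_k^Td)\big)-g_k^Td-\tfrac12\alpha\|B_k\|_2\|d\|_2^2. \tag{4.2}$$

**Lemma 4.1.** *Suppose that (4.1) holds and that $\min[1,\theta_k]\|B_k\|_2$ is bounded, as it is in both settings of [4]. If $\sigma$ is increased infinitely often, then the iterates accumulate at an infeasible or a singular stationary point.*

*Proof.* Take a subsequence of the trials satisfying (2.4) along which $x_k\to x^*$. Then $v_k>0$, $\sigma\to\infty$ and $\delta\to0$. Put $\alpha=\min[\Delta,\theta_k,v_k]/v_k$ in (4.2) and divide by $\sigma v_k$. For all $\|d\|_\infty\le v_k$ we obtain

$$1-\frac{h(c(x_k)+A_k^Td)}{v_k}\ \le\ \frac\delta\beta+\frac{\|g_k\|_1+\frac n2\min[\theta_k,v_k]\|B_k\|_2}{\sigma}.$$

The right side tends to zero, and the left side vanishes at $d=0$. If $x^*$ is feasible, this is the condition of Definition 3.4. Otherwise, passing to the limit shows that $d=0$ is a local minimizer of the convex function $h(c(x^*)+A(x^*)^Td)$, and hence a global one. □

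We now prove the main theorem. It does not assume (4.1).

**Theorem 4.2.** *Let Assumption 3.1 hold, and suppose that $\sigma$ is eventually constant. Then $\max[\epsilon,v_k]\to0$ along a subsequence of trials, whatever vectors $\lambda$ are used in (2.3). If they are Lagrange multipliers in the sense of Definition 3.5, then the iterates accumulate at a K-T point.*

*Proof.* Discard the trials up to the last increase of $\sigma$, and put $t=\min[\Delta,1/b_k]$. At every remaining trial (2.3) holds and (2.4) fails, so

$$\frac{pred}{t}\ \ge\ \max\big\{\tau\epsilon\min[1,\epsilon],\ \sigma\delta\min[1,v_k]\big\}. \tag{4.3}$$

We find a subsequence along which $pred/t\to0$.

*Case 1: $\inf b_k\Delta=0$.* Only a rejection lowers $b_k\Delta$, and it divides it by $4$. Hence $b_k\Delta\to0$ along a subsequence of rejected trials. There $\Delta\to0$, $s^TB_ks=o(\Delta)$, and eventually $t=\Delta$. Since $g$ and $A$ are uniformly continuous on bounded sets and $h$ is Lipschitz continuous, first order expansion of $f$ and $c$ gives

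$$\eta\,pred>R-P(x_k+s)\ge P(x_k)-P(x_k+s)=pred+o(t).$$

As $\eta<1$, it follows that $pred/t\to0$.

*Case 2: $b_k\Delta\ge\gamma$ at every trial, for some $0<\gamma\le1$.* Then $t\ge\gamma/b_k$, and infinitely many steps are accepted. Fix $a>0$. Since $P(x_k)$ is bounded,

$$u_k:=P(x_k)+a\sum_{0\le j<k+2M}\frac1{b_j}\ \to\ \infty.$$

So there are arbitrarily large $k$ at which a record is set, that is, $u_{k+1}\ge u_l$ for all $l\le k$. At the trial that produces such an $x_{k+1}$ we have $R=P(x_l)$ for some $l$ with $k-2M\le l\le k$. Therefore

$$\eta\,pred\ \le\ P(x_l)-P(x_{k+1})\ \le\ a\sum_{j=l+2M}^{k+2M}\frac1{b_j}\ \le\ \frac{a(2M+1)}{b_k}\ \le\ \frac{a(2M+1)}{\gamma}\,t. \tag{4.4}$$

As $a$ is arbitrary, $pred/t\to0$ along a subsequence of accepted trials.

In either case (4.3) and $t\le1$ give $\epsilon,v_k,pred\to0$ along the subsequence. Its steps are bounded, because $\Delta\to0$ in Case 1 and $s=x_{k+1}-x_k$ in Case 2. The last assertion follows by passing to a subsequence on which $x_k$ converges and applying Lemma 3.6. □

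The finiteness of the inner loop is now a consequence. Suppose that $\lambda$ does not change when only the radius is reduced, as the notation of [4, Theorem 4.5] presumes. If a run with eventually constant $\sigma$ stayed at one iterate forever, Theorem 4.2 would give $\epsilon=v_k=0$, and Step 2 would have stopped it. Thus $k\to\infty$, and the first assertion of the theorem is exactly [4, (4.9)].

For sufficiently accurate steps, the multipliers play no role.

**Corollary 4.3.** *Let Assumption 3.1 and (4.1) hold, and suppose that $\sigma$ is eventually constant. Then the iterates accumulate at a K-T point, whatever vectors $\lambda$ are used in (2.3).*

*Proof.* The proof above gives a subsequence with $pred/t\to0$ and $x_k\to x^*$, where $x^*$ is feasible. Put $\alpha=t$ in (4.2) and use $t\|B_k\|_2\le1$. In the limit,

$$g(x^*)^Td+\sigma h(c(x^*)+A(x^*)^Td)+\tfrac12\|d\|_2^2\ge0\qquad(\|d\|_\infty\le1).$$

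Let $p$ satisfy $p^T\nabla c_i(x^*)=0$ for the equality constraints and $p^T\nabla c_i(x^*)\ge0$ for the active inequalities. The middle term vanishes for $d=\xi p$ with small $\xi>0$. Dividing by $\xi$ and letting $\xi\to0$ gives $g(x^*)^Tp\ge0$. By Farkas' lemma, this inequality for all such $p$ is equivalent to Definition 3.2. □

## 5. An Example

The K-T conclusion cannot be drawn from (2.3) alone. Take $n=m=m_e=1$, $f(x)=x$ and $c(x)=x^2$. The only feasible point is $0$, and it is not a K-T point.

Start with $x_0=\Delta=\sigma=\delta=1$ and $\eta=0.1$, and use

$$B_k=0,\qquad s=-x_k/2,\qquad \lambda=1/(2x_k).$$

Then $\epsilon=0$ and $pred=x_k/2+x_k^2>v_k>0$. So (2.3) holds, the algorithm does not stop, and (2.4) never holds. Moreover,

$$P(x_k)-P(x_k+s)=\tfrac12x_k+\tfrac34x_k^2\ \ge\ \tfrac34\,pred,$$

so every step is accepted. Thus $x_k=2^{-k}\to0$ with $\sigma$ constant.

The vectors $\lambda$ in this example satisfy all of (L1) except boundedness. Any proof of [4, Theorem 4.5] therefore needs a convention such as Definition 3.5 or (4.1).

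## 6. Conclusions and Discussions

Under Assumption 3.1 and with an eventually constant penalty parameter, the convergence of Zhang's algorithm rests on two estimates: a first order expansion at rejected steps, and the inequality (4.4) at records. The same argument covers bounded and linearly growing Hessians. It requires only one continuous derivative, and it uses neither the restriction $m(k+1)\le m(k)+1$ nor the assumption of [4] that no iterate is an infeasible stationary point.

As in [4], the result concerns one subsequence and gives no rate. Also as in [4], the growth of $B_k$ is measured by the number of accepted steps. Methods that update the matrix after rejected steps are not treated here.

## References

[1] L. Grippo, F. Lampariello and S. Lucidi, "A nonmonotone line search technique for Newton's method", *SIAM J. Numer. Anal.*, **23**(1986), 707-716.

[2] N.Y. Deng, Y. Xiao and F.J. Zhou, "Nonmonotonic trust region algorithm", *J. Optim. Theory Appl.*, **76**(1993), 259-285.

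[3] Ph.L. Toint, "Non-monotone trust-region algorithms for nonlinear optimization subject to convex constraints", *Math. Prog.*, **77**(1997), 69-94.

[4] H. Zhang, "A nonmonotone trust region algorithm for nonlinear optimization subject to general constraints", *J. Comput. Math.*, **21**:2(2003), 237-246.

[5] Y. Yuan, "On the convergence of a new trust region algorithm", *Numer. Math.*, **70**(1995), 515-539.

[6] G.N. Grapiglia and E.W. Sachs, "A generalized worst-case complexity analysis for non-monotone line searches", arXiv:1911.06072, 2019.

[7] A. Ding, T.H. Tran and L.N. Vicente, "Non-monotone direct-search methods for deterministic and stochastic derivative-free optimization", arXiv:2609.11567, 2026.

[8] R. Fletcher, "A model algorithm for composite nondifferentiable optimization problems", *Math. Prog. Study*, **17**(1982), 67-76.

[9] M.J.D. Powell, "On the global convergence of trust region algorithms for unconstrained minimization", *Math. Prog.*, **29**(1984), 297-303.

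[10] Y. Yuan, "Conditions for convergence of trust region algorithms for nonsmooth optimization", *Math. Prog.*, **31**(1985), 220-228.

[11] J. Rieussec and F. Bastin, "Structural conditions on trust-region radius updates. Part I: first-order convergence and complexity", arXiv:2606.30202, 2026.

[12] J.K. Hale and S.M. Verduyn Lunel, *Introduction to Functional Differential Equations*, Springer, New York, 1993.
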